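\documentclass{amsart}
\usepackage{amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\n}{\mathbf{n}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Peg}{P^{\mathrm{eg}}}

\begin{document}

\title[Product-form approximation in DPS systems]
{Sharp bounds for product-form approximation\\ of the stationary probabilities\\
in Discriminatory Processor Sharing Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove two quantitative versions of Abramov's theorem that a Markovian
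discriminatory processor sharing (DPS) system with unequal weights has no
product geometric form $F(\n)\prod_i\rho_i^{n_i}$ with $F$ independent of the
loads $\rho_i$. The number of classes is fixed, and the ratios of the weights
and of the service rates are bounded. The error of an approximation is its
largest $\ell^1$ distance from the stationary distribution over all loads with
sum at most $1-\delta$. Let $1+\eps$ be the ratio of the extreme weights.
First, for small $\delta$ the best single form has error of order
$\min\{1,\eps/\sqrt\delta\}$, and the Egalitarian formula attains this order.
Second, for any prescribed error in $(0,1)$, the least number of forms in a
linear combination achieving it is of order $1+\eps/\sqrt\delta$. The lower
bound allows coefficients of either sign that depend arbitrarily on the loads.
\end{abstract}
\maketitle

\section{Introduction}

Discriminatory processor sharing (DPS) goes back to Kleinrock
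\cite{Kleinrock}. One server is divided among flows of $I$ classes with weights
$g_1,\ldots,g_I$. When the numbers of flows are $\n=(n_1,\ldots,n_I)$, class
$i$ receives the fraction
$$
\frac{g_in_i}{g_1n_1+\ldots+g_In_I}
$$
of the capacity. Fayolle, Mitrani and Iasnogorodski \cite{FMI} studied the
mean response times. For the Markovian system, Rege and Sengupta \cite{RS}
found linear equations for the moments of the queue lengths and proved a
heavy-traffic limit theorem, which Verloop, Ayesta and N\'u\~nez-Queija
\cite{VAN} extended to phase-type service. Bonald and Prouti\`ere
\cite{BP1}, \cite{BP2} identified the insensitive processor sharing networks
with the balanced ones, and used balanced networks, which have product form,
to bound systems such as DPS.

Abramov \cite[Theorem 2.2]{Abramov} proved that the stationary probabilities
can be written as $(1-\rho)F(\n,\mathbf g)\prod_i\rho_i^{n_i}$ for all arrival
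and service rates only in the Egalitarian case of equal weights. Here $\rho_i$
is the load of class $i$ and $\rho=\sum_i\rho_i$. That theorem excludes an
identity. It leaves open whether such a form can be a good approximation, which
is the problem of stability of a characterization (see \cite{KR}), and whether
a sum of a few forms can succeed where one fails.

We answer both questions up to constant factors, for a fixed number of classes
and bounded ratios of weights and of service rates. Suppose that the
approximation must hold in $\ell^1$ for all loads with $\rho\leq1-\delta$, and
put
$$
K=\frac{1}{\sqrt\delta}\left(\frac{\max_ig_i}{\min_ig_i}-1\right).
$$
Our first result is that, for small $\delta$, the best single form has error of
order $\min\{1,K\}$. The Egalitarian formula, which ignores the weights, has
error of the same order. In this sense no balanced allocation chosen
independently of the loads improves on it by more than a constant factor. The
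same applies to the forward and backward order distributions of
\cite[Section 3.3.1]{Abramov}.

Our second result is that the number of forms needed for any prescribed error
in $(0,1)$ is of order $1+K$. For fixed unequal weights it therefore grows as
$\delta^{-1/2}$, and the exponent does not depend on the number of classes. A
combination of $o(K)$ forms is asymptotically no better than the zero function.

The closest earlier work, besides \cite{Abramov}, is that of Massouli\'e
\cite{Massoulie} and Walton \cite{Walton}. They relate maximum stable
insensitive allocations to proportional fairness, which for one server is the
Egalitarian rule. This suggests that a single positive form should fail in
heavy traffic, but it gives no $\ell^1$ error and does not concern sums. Upper
bounds on approximation errors for nearly reversible chains are given by van
Dijk \cite{vanDijk}. For sums of geometric terms in the theory of random walks
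see \cite{AWZ} and \cite{CBG}. There the bases of the powers are adapted to the
model, whereas here, as in \cite{Abramov}, they are the loads. We know of no
earlier estimate of the number of terms needed for DPS.

Our upper bounds rest on an entropy identity, weighted by the expected
workload, that compares DPS with an Egalitarian system with modified loads. For
the lower bound on the number of terms, we show that a good approximation
yields matrices of low rank with too much weight on the diagonal. The tail
asymptotics of \cite{Abramov} are not used.

Section \ref{notation} describes the model and states the results, and Section
\ref{Proofs} proves them. Section \ref{Direction} isolates the property of DPS
that forces many terms. Section \ref{Conclusion} contains final remarks and an
open problem.

\section{Description of the system, notation and main results}\label{notation}

Let $I\geq2$. Flows of class $i$ arrive in a Poisson stream of rate
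$\lambda_i>0$ and have exponential service requirements with parameter $\mu_i$,
all independently. Write $\rho_i=\lambda_i/\mu_i$ and
$\br=(\rho_1,\ldots,\rho_I)$, and assume $\rho=\sum_i\rho_i<1$. Let $\Q$ be the
stationary vector of queue lengths and $P_\n=P^{\br}_\n=\PP\{\Q=\n\}$.

Let $H$ bound the ratios of the weights and the ratios of the service rates.
After relabeling the classes and rescaling, we assume throughout that
\begin{equation}\label{eq-H}
1=g_1\leq g_2\leq\ldots\leq g_I=1+\eps\leq H,\qquad 1\leq\mu_i\leq H.
\end{equation}
The letters $c$, $C$ and the constants implied by $O(\cdot)$ are positive,
depend only on $I$ and $H$, and may change from line to line.

We write $\one_i$ for the $i$th unit vector, $\one=\sum_i\one_i$, and
$$
|\n|=\sum_in_i,\qquad \br^\n=\prod_i\rho_i^{n_i},\qquad
\binom{|\n|}{\n}=\frac{|\n|!}{n_1!\cdots n_I!},\qquad
\|R\|_1=\sum_{\n}|R_\n|.
$$
The Egalitarian system has the stationary probabilities
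$\Peg_\n=(1-\rho)\binom{|\n|}{\n}\br^\n$.

Fix the weights, the service rates and $\delta\in(0,1)$, and put
$$
\bar\rho=1-\delta,\qquad K=\eps/\sqrt\delta .
$$

\begin{defn}\label{def}
An \textit{$r$-term product geometric form} is a family
$$
R^{\br}_\n=\sum_{k=1}^ra_k(\br)F_k(\n)\br^\n,\qquad\rho\leq\bar\rho,
$$
where $a_k$ and $F_k$ are arbitrary real functions. They may depend on the
weights, the service rates and $\delta$, but $F_k$ may not depend on $\br$. The
best error of such forms is
$$
e_r=\inf_R\ \sup_{\br:\,\rho\leq\bar\rho}\|P^{\br}-R^{\br}\|_1.
$$
\end{defn}

The form in \cite{Abramov} has $r=1$ and $a_1=1-\rho$. The supremum over the
loads is essential, since one term fits any single load vector exactly. The
choice $R=0$ shows that $e_r\leq1$.

\begin{thm}\label{thm-1}
Assume \eqref{eq-H}.

(i) For all loads with $\rho<1$ we have $\|P-\Peg\|_1\leq C\eps/\sqrt{1-\rho}$.

(ii) There is $\delta_0=\delta_0(I,H)>0$ such that, for $\delta\leq\delta_0$,
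$$
c\min\{1,K\}\leq e_1\leq\sup_{\br:\,\rho\leq\bar\rho}\|P-\Peg\|_1
\leq C\min\{1,K\}.
$$
\end{thm}

\begin{thm}\label{thm-2}
Assume \eqref{eq-H} and $\eps>0$, and let $\delta\in(0,1)$.

(i) For all $r\geq1$,
$$
e_r\geq1-C(r/K)^{1/3}.
$$
If an $r$-term form consists of probability distributions, then its error is at
least $2-C(r/K)^{1/3}$.

(ii) For every $\eta\in(0,1)$ there is a nonnegative form with error at most
$\eta$ and with at most $C_\eta(1+K)$ terms, where $C_\eta$ depends only on
$\eta$, $I$ and $H$. Its functions $F_k$ do not depend on the service rates.
\end{thm}

\begin{cor}\label{cor}
Assume \eqref{eq-H}, and let $\delta,\eta\in(0,1)$. Then
$$
c(1-\eta)^3\left(1+\frac{\eps}{\sqrt\delta}\right)
\leq\min\{r\geq1:e_r\leq\eta\}
\leq C_\eta\left(1+\frac{\eps}{\sqrt\delta}\right).
$$
\end{cor}

\section{Proofs of the main results}\label{Proofs}

\subsection{Preliminaries}\label{prelim}
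Put
$$
G(\n)=\sum_ig_in_i,\qquad\sigma_i(\n)=\frac{g_in_i}{G(\n)},\qquad
w(\n)=\sum_i\frac{n_i}{\mu_i},
$$
with $\sigma_i(\zero)=0$. Then $|\n|/H\leq w\leq|\n|\leq G\leq H|\n|$. Inside
expectations, functions of the state are evaluated at $\Q$. The generator is
$$
\mathcal L\phi(\n)=\sum_i\lambda_i[\phi(\n+\one_i)-\phi(\n)]
+\sum_i\mu_i\sigma_i(\n)[\phi(\n-\one_i)-\phi(\n)].
$$

Let $V$ be the stationary workload. Given $\Q=\n$, it is a sum of independent
exponential variables, $n_i$ of which have parameter $\mu_i$. Hence
\begin{equation}\label{eq-V}
\E[V\mid\Q]=w(\Q),\qquad\mathrm{Var}(V\mid\Q)\leq|\Q|.
\end{equation}
Since DPS conserves work, the Pollaczek--Khinchine formula gives
\begin{equation}\label{eq-PK}
\E\prod_iz_i^{Q_i}=\E e^{-\theta V}=\frac{1-\rho}{1-\sum_i\rho_iz_i},
\qquad z_i=\frac{\mu_i}{\mu_i+\theta},\quad\theta\geq0.
\end{equation}
Thus $V$ has an atom $P_\zero=1-\rho$ at zero and the density
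$(1-\rho)\sum_{k\geq1}\rho^k\gamma^{*k}$ on $(0,\infty)$, where
$\gamma(x)=\rho^{-1}\sum_i\rho_i\mu_ie^{-\mu_ix}$. The hazard rate of $\gamma$
is at most $H$, and therefore so is the renewal density
$\sum_{k\geq1}\gamma^{*k}$. For every interval $J$ it follows that
\begin{equation}\label{eq-dens}
\PP\{V\in J,\ V>0\}\leq H(1-\rho)|J|.
\end{equation}

All moments of $V$ are finite, and by \eqref{eq-V} so are those of $\Q$. The
transition rates are bounded, so $\E\mathcal L\phi=0$ for every $\phi$ of
polynomial growth. Taking $\phi=n_i$ gives $\E\sigma_i=\rho_i$.

The first lemma is a form of state-space collapse. Its test function is the
Lyapunov function of Bonald and Massouli\'e \cite{BM}; see \cite{WMSY} for
related stationary estimates in networks.

\begin{lem}\label{lem-chi}
Let $\chi=G\sum_i(\sigma_i-\rho_i/\rho)^2/\rho_i$. Then
$$
\E\chi+\frac{1-\rho}{\rho}\,\E G=\sum_ig_i.
$$
In particular, $\E\chi\leq C$ and $\E V\leq\E|\Q|\leq\E G\leq C/(1-\rho)$.
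\end{lem}

\begin{proof}
Expanding the square gives $G\sum_i\sigma_i^2/\rho_i=\chi+G/\rho$. For
$\phi=\sum_ig_in_i^2/\lambda_i$ we therefore have
$$
\mathcal L\phi=2G-2(\chi+G/\rho)+\sum_ig_i(1+\sigma_i/\rho_i).
$$
It remains to take expectations.
\end{proof}

We compare $P$ with an Egalitarian distribution $\widetilde P$ with the
modified loads $\rho p_i$. Define
$$
\bar g=\frac{\rho}{\sum_i\rho_i/g_i},\qquad
p_i=\frac{\bar g\rho_i}{\rho g_i},\qquad
M_\n=\binom{|\n|}{\n}\mathbf p^\n,\qquad\pi_N=(1-\rho)\rho^N,
$$
and $\widetilde P_\n=\pi_{|\n|}M_\n$. Note that $\sum_ip_i=1$ and
$\sum_ip_ig_i=\bar g\in[1,1+\eps]$. Put
$$
f(\n)=\sqrt{P_\n/\widetilde P_\n},\qquad
\xi(\n)=\frac{G(\n)}{\bar g|\n|},\quad\xi(\zero)=1,
$$
and write $\KL$ for relative entropy. Bounding a Dirichlet form by entropy
production is a standard method (see \cite{KL}). In the next lemma the weight
$w$ makes the bound uniform in the load.

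\begin{lem}\label{lem-ent}
We have $(1-\rho)\KL(P\|\widetilde P)\leq C\eps^2$ and
$$
\mathcal E:=\sum_\n\widetilde P_\n\sum_in_i[f(\n)-f(\n-\one_i)]^2\leq C\eps^2.
$$
\end{lem}

\begin{proof}
Let $\phi=\ln(P/\widetilde P)$. The balance equations give
$(H+\sum_l\lambda_l)P_\n\geq\lambda_iP_{\n-\one_i}$, so $|\phi|$ grows at most
linearly. Hence $\E\mathcal L(w\phi)=0$, and all sums below converge
absolutely.

For a pair $(\n,i)$ with $n_i\geq1$, let $a=\lambda_iP_{\n-\one_i}$ and
$b=\mu_i\sigma_i(\n)P_\n$, and write $\xi=\xi(\n)$. Since
$\widetilde P_\n/\widetilde P_{\n-\one_i}=\bar g\rho_i|\n|/(g_in_i)$,
\begin{equation}\label{eq-ab}
a=\frac{\mu_ig_in_i}{\bar g|\n|}\widetilde P_\n f(\n-\one_i)^2,\qquad
b\xi=\frac{\mu_ig_in_i}{\bar g|\n|}\widetilde P_\n f(\n)^2.
\end{equation}
Thus $\phi(\n)-\phi(\n-\one_i)=\ln(b\xi/a)$. Moreover $\phi(\zero)=0$, and
$\mathcal Lw=-(1-\rho)$ away from $\zero$. The equation
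$\E\mathcal L(w\phi)=0$ therefore reads
\begin{equation}\label{eq-id}
\sum_{(\n,i)}\left[w(\n)\,a\ln\frac{a}{b\xi}
+w(\n-\one_i)\,b\ln\frac{b\xi}{a}\right]
=\E[\phi\,\mathcal Lw]=-(1-\rho)\KL(P\|\widetilde P).
\end{equation}
The inequality $x\ln(x/y)\geq(\sqrt x-\sqrt y)^2+x-y$ gives
$$
a\ln\frac a{b\xi}\geq(\sqrt a-\sqrt{b\xi})^2+a-b\xi,\qquad
b\ln\frac{b\xi}a\geq b-a+b\ln\xi.
$$
As $w(\n)=w(\n-\one_i)+1/\mu_i$, the summand in \eqref{eq-id} is at least
\begin{equation}\label{eq-three}
w(\n)(\sqrt a-\sqrt{b\xi})^2+\frac{a-b\xi}{\mu_i}
-w(\n-\one_i)\,b\,(\xi-1-\ln\xi).
\end{equation}

By \eqref{eq-ab}, the first terms of \eqref{eq-three} sum to at least
$\mathcal E/H^2$. Let $\Xi=\xi+1/\xi-2$. We have
$\E[1/\xi;\Q\neq\zero]=\bar g\sum_i\E\sigma_i/g_i=\rho=\PP\{\Q\neq\zero\}$.
Hence the second terms sum to $\rho-\E[\xi;\Q\neq\zero]=-\E\Xi$. Since
$\xi-1-\ln\xi\leq\Xi$, the third terms, with their sign, sum to at least
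$-H\,\E[|\Q|\Xi]$. Consequently
\begin{equation}\label{eq-EE}
H^{-2}\mathcal E+(1-\rho)\KL(P\|\widetilde P)\leq(1+H)\,\E[|\Q|\Xi].
\end{equation}

For $\n\neq\zero$,
$$
\frac1\xi-1=\bar g\sum_i\left(\frac1{g_i}-1\right)
\left(\sigma_i-\frac{\rho_i}\rho\right).
$$
The Cauchy--Schwarz inequality gives $(1/\xi-1)^2\leq\bar g^2\eps^2\chi/G$.
Therefore $|\n|\Xi=(G/\bar g)(1/\xi-1)^2\leq H\eps^2\chi$, and the lemma
follows from \eqref{eq-EE} and Lemma \ref{lem-chi}.
\end{proof}

To use this estimate, let $X_1,X_2,\ldots$ be independent class labels with
distribution $\mathbf p$, and let $\|\cdot\|$ be the $L^2$ norm on their
probability space. The vector $\Z_N=\sum_{j\leq N}\one_{X_j}$ has distribution
$M$ on $\{|\n|=N\}$. Put $f_N=f(\Z_N)$. Given $\Z_N=\n$, the label $X_N$ equals
$i$ with probability $n_i/N$. Hence
\begin{equation}\label{eq-words}
\sum_{N\geq0}\pi_N\|f_N\|^2=1,\qquad
\sum_{N\geq1}\pi_NN\|f_N-f_{N-1}\|^2=\mathcal E\leq C\eps^2.
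\end{equation}

A function of the labels has \textit{degree at most $D$} if it is a sum of
functions of at most $D$ labels each. Let $\Pi_D$ be the orthogonal projection
onto such functions. Let $\E_j$ denote integration over $X_j$, and put
$\Delta_j=1-\E_j$. We use the following standard properties of the Hoeffding
decomposition \cite{Hoeffding}, \cite{ES}. If $u$ depends only on
$X_1,\ldots,X_N$, then so does $\Pi_Du$, and
\begin{equation}\label{eq-ES}
\sum_{j\leq N}\|\Delta_ju\|^2=\sum_{d\geq1}d\,\|\Pi_du-\Pi_{d-1}u\|^2.
\end{equation}
The function $f_N$ is symmetric, and $f_{N-1}$ does not depend on $X_N$. So
$\|\Delta_jf_N\|\leq\|f_N-f_{N-1}\|$ for all $j\leq N$. Then \eqref{eq-words}
and \eqref{eq-ES} give
\begin{equation}\label{eq-deg}
\sum_N\pi_N\|f_N-\Pi_Df_N\|^2\leq\frac{C\eps^2}{D+1},\qquad D=0,1,\ldots.
\end{equation}

Both lower bounds use only the loads
\begin{equation}\label{eq-seg}
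\br(s)=\frac{\bar\rho}{I}\one+s(\one_1-\one_I),\qquad0\leq s\leq\frac1{4I},
\end{equation}
with $\bar\rho\geq1/2$. Their components have sum $\bar\rho$ and are at least
$1/(4I)$.

\subsection{Proof of Theorem \ref{thm-1}}
Bounding relative entropy by the chi-square divergence, we obtain
$$
\KL(\widetilde P\|\Peg)=\frac{\rho}{1-\rho}\sum_ip_i\ln\frac{p_i}{\rho_i/\rho}
\leq\frac1{1-\rho}\sum_i\rho_i\left(\frac{\bar g}{g_i}-1\right)^2
\leq\frac{\eps^2}{1-\rho}.
$$
Lemma \ref{lem-ent} and two applications of Pinsker's inequality now prove (i).
The upper bounds in (ii) follow.

Theorem \ref{thm-2}(i), whose proof does not use the present subsection, gives
$e_1\geq1/2$ when $K$ exceeds a constant. So it suffices to prove $e_1\geq cK$
when $0<K\leq C$ and $\delta$ is small.

Let $\nu_N=\PP\{|\Q|=N\}=\pi_N\|f_N\|^2$ and $\overline P_\n=\nu_{|\n|}M_\n$.
By \eqref{eq-words} and \eqref{eq-deg} with $D=0$,
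\begin{equation}\label{eq-bar}
\begin{aligned}
\|P-\overline P\|_1&\leq2\sum_N\pi_N\E\big|f_N^2-(\E f_N)^2\big|\\
&\leq4\sum_N\pi_N\|f_N-\Pi_0f_N\|\,\|f_N\|\leq C\eps.
\end{aligned}
\end{equation}
Given $t\in(0,1]$, choose $\theta$ in \eqref{eq-PK} so that $\sum_ip_iz_i=t$.
The denominator in \eqref{eq-PK} equals
$1-\rho+\rho\sum_ip_i(g_i/\bar g)(1-z_i)$, which is within a factor $1+\eps$ of
$1-\rho t$. Together with \eqref{eq-bar}, this gives
\begin{equation}\label{eq-nu}
\sum_N\nu_Nt^N=\frac{1-\rho}{1-\rho t}+O(\eps),\qquad0<t\leq1.
\end{equation}

Take $\br=\br(0)$ and $\br'=\br(\sqrt\delta)$, and mark the quantities
belonging to $\br'$ with a prime. In passing from $\br$ to $\br'$, the sum
$\sum_i\rho_i/g_i$ increases by $\sqrt\delta\,\eps/(1+\eps)$. Therefore
$$
y:=\bar g'/\bar g=1-\omega\delta,\qquad cK\leq\omega\leq CK.
$$
Suppose that a one-term form has error $\eta$. Its members at these two loads
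are $R_\n=aF(\n)\br^\n$ and $R'_\n=a'F(\n)(\br')^\n$. If $a=a'=0$, then
$\eta\geq1$. Otherwise we rescale $F$ so that $\max\{|a|,|a'|\}=1$. The
definition of $M$ gives $a'R_\n/M_\n=ay^NR'_\n/M'_\n$ for $|\n|=N$, and so
$$
a'\nu_N-ay^N\nu'_N=a'\,\frac{\overline P_\n-R_\n}{M_\n}
-ay^N\,\frac{\overline P{}'_\n-R'_\n}{M'_\n}.
$$
Take absolute values, multiply by $\min\{M_\n,M'_\n\}$ and sum over $\n$. By
\eqref{eq-bar},
\begin{equation}\label{eq-two}
\sum_N\big|a'\nu_N-ay^N\nu'_N\big|\sum_{|\n|=N}\min\{M_\n,M'_\n\}
\leq2\eta+C\eps.
\end{equation}
By the Cauchy--Schwarz inequality, the inner sum is at least
$\frac12(\sum_i\sqrt{p_ip_i'})^{2N}$. Since $p_i\geq c$ and
$|p_i-p_i'|\leq C\sqrt\delta$, this is at least $\frac12(1-C_0\delta)^N$ for a
constant $C_0$ and small $\delta$.

Let $t=1-x\delta$ with $x\in\{C_0,C_0+1\}$. From \eqref{eq-two}, and
\eqref{eq-nu} at the points $t$ and $yt$, we get
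$$
\frac{a'}{1+\bar\rho x}-\frac{a}{1+\bar\rho x+\bar\rho\omega t}=O(\eta+\eps).
$$
The denominators are bounded, so for both values of $x$
$$
(a'-a)(1+\bar\rho x)+a'\bar\rho\omega(1-x\delta)=O(\eta+\eps).
$$
The left-hand side is affine in $x$. Hence both $a'-a+a'\bar\rho\omega$ and
$a'-a-a'\omega\delta$ are $O(\eta+\eps)$. Their difference is $a'\omega$, and
thus $a'\omega$ and $a'-a$ are $O(\eta+\eps)$. As $|a'|+|a'-a|\geq1$ and
$\omega\leq C$, we conclude that $\omega\leq C(\eta+\eps)$. This yields
$\eta\geq cK-C\eps=(c-C\sqrt\delta)K$, which proves the theorem. \qed

\subsection{Proof of Theorem \ref{thm-2} and Corollary \ref{cor}}

\subsubsection{Concepts and notation}
Along the segment \eqref{eq-seg}, define the \textit{score}
$$
T_s(\n)=\frac{\mathrm d}{\mathrm ds}\ln\br(s)^\n
=\frac{n_1}{\rho_1(s)}-\frac{n_I}{\rho_I(s)}.
$$
The \textit{overlap} of a nonnegative function $P$ with a real function $R$ is
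$\sum_\n\min\{P_\n,R_\n^+\}$, where $R^+$ is the positive part. If $P$ is a
probability distribution and the overlap equals $o$, then
$\|P-R\|_1\geq1-o$. If $R$ is also a probability distribution, then
$\|P-R\|_1=2-2o$.

\subsubsection{Auxiliary lemmas}
The first two lemmas serve the lower bound, and the third serves the upper
bound.

\begin{lem}\label{lem-spread}
Let $\delta\leq1/2$, $\eps>0$, $A\geq1$ and $L=A^2/\delta$. For each $s$ in
\eqref{eq-seg} there is a function $P^\circ$ with
$0\leq P^\circ\leq P^{\br(s)}$ and the following properties:

(a) its total mass is at least $1-C/A$;

(b) it vanishes unless $|\n|\leq L$ and $|T_s(\n)|\leq(CAK+1)\sqrt L$;

(c) it gives mass at most $CA/K$ to $\{T_s\in J\}$, for every interval $J$ of
length $\sqrt L$.
\end{lem}

\begin{proof}
The definition of $\chi$ gives $|g_in_i-\rho_iG/\bar\rho|\leq\sqrt{G\chi}$.
Therefore
$$
T_s=\frac G{\bar\rho}\cdot\frac{\eps}{1+\eps}+O(\sqrt{G\chi}),\qquad
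w=\frac G{\bar\rho}\sum_i\frac{\rho_i}{\mu_ig_i}+O(\sqrt{G\chi}).
$$
Let $\beta$ be the ratio of the two leading coefficients. By Lemma
\ref{lem-chi}, \eqref{eq-V} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq-TV}
c\eps\leq\beta\leq C\eps,\qquad\E|T_s-\beta V|\leq C/\sqrt\delta.
\end{equation}
Put
$$
P^\circ_\n=\PP\{\Q=\n,\ |\Q|\leq L,\ V\leq L,\ |T_s(\Q)-\beta V|\leq\sqrt L\}.
$$
Markov's inequality gives (a), and (b) follows from $\eps\sqrt L=AK$. On this
event, $T_s\in J$ confines $V$ to an interval of length $3\sqrt L/\beta$. By
\eqref{eq-dens}, that has probability at most
$\delta+3H\delta\sqrt L/\beta\leq CA/K$.
\end{proof}

\begin{lem}[Ky Fan and Hoffman \cite{FH}]\label{lem-rank}
Let $Y$ be a real square matrix, and let $S_j=\sum_l|Y_{lj}|$. Then
$\sum_j|Y_{jj}|/S_j\leq\operatorname{rank}Y$, where $0/0=0$.
\end{lem}

\begin{proof}
Divide each nonzero column by $\pm S_j$ so that its diagonal entry becomes
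nonnegative. The rank is unchanged, and all eigenvalues now have modulus at
most one. So the trace is at most the rank.
\end{proof}

\begin{lem}\label{lem-mult}
Let $S=\sum_{j\leq N}y(X_j)$, where $\E y(X_1)=0$ and $|y|\leq t/\sqrt N$. Let
$u$ be a function of $X_1,\ldots,X_N$ of degree at most $D$. If
$4t\sqrt{D+1}\leq1$, then
$$
\big\|(e^{|S|}-1)u\big\|\leq4t\sqrt{D+1}\,\|u\|.
$$
\end{lem}

\begin{proof}
Write $Su=\sum_jy(X_j)\Delta_ju+v$, where $v=\sum_jy(X_j)\E_ju$. By
\eqref{eq-ES}, $\sum_j\|\Delta_ju\|\leq\sqrt{ND}\,\|u\|$, so the first sum has
norm at most $t\sqrt D\,\|u\|$. The function $v$ has degree at most $D+1$, and
$\E_j$ annihilates its $j$th summand. Hence
$$
\|v\|^2=\sum_j\E\big[y(X_j)(\E_ju)\Delta_jv\big]
\leq\frac{t}{\sqrt N}\|u\|\sum_j\|\Delta_jv\|\leq t\sqrt{D+1}\,\|u\|\,\|v\|.
$$
Thus, for every $D$, the function $Su$ has degree at most $D+1$ and norm at
most $2t\sqrt{D+1}\,\|u\|$. Iterating, and using
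$(D+1)\cdots(D+m)\leq(D+1)^mm!$, we get
$\|S^mu\|\leq(2t\sqrt{D+1})^m\sqrt{m!}\,\|u\|$. Divide by $m!$ and sum over
$m\geq1$.
\end{proof}

\subsubsection{The proof of part (i)}\label{lower}
Let $R$ be an $r$-term form. We may assume $r/K\leq1/(4IH)$, since otherwise
the assertion is trivial for large $C$. Then $K\geq4IH$, and so
$\delta=\eps^2/K^2<1/2$. We may also assume $\|R^{\br}\|_1\leq2$ for all $\br$,
since otherwise the error exceeds one. Put
$$
A=(K/r)^{1/3},\qquad L=\frac{A^2}{\delta},\qquad
m=\left\lfloor\frac{AK}{4IH}\right\rfloor\geq1,\qquad
s_j=\frac j{\sqrt L}\quad(1\leq j\leq m).
$$
Then $s_m\leq1/(4I)$. Let $R^j=R^{\br(s_j)}$, and let $P^{\circ,j}$ be the
function of Lemma \ref{lem-spread} for $s=s_j$.

Let $\Gamma=16I^2+2$. For an integer $h$ and $|\n|\leq L$, define
$$
\Psi_{h,\n}(s)=h\sqrt L\,s-\tfrac12\Gamma Ls^2-\ln\br(s)^\n .
$$
On the segment \eqref{eq-seg} we have
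$\Psi''_{h,\n}\leq-\Gamma L+16I^2|\n|\leq-2L$. Define the finite sets
$$
B_{j,h}=\big\{\n:\ |\n|\leq L,\ \ 0\leq h-\Gamma j-T_{s_j}(\n)/\sqrt L<1\big\}.
$$
For each $j$ they partition $\{|\n|\leq L\}$ as $h$ varies. For
$\n\in B_{j,h}$ we have $|\Psi'_{h,\n}(s_j)|\leq\sqrt L$, so Taylor's formula
gives
\begin{equation}\label{eq-taylor}
\Psi_{h,\n}(s_l)-\Psi_{h,\n}(s_j)\leq|l-j|-(l-j)^2,\qquad1\leq l\leq m.
\end{equation}

For each $h$, form the $m\times m$ matrix
$$
Y^h_{lj}=\sum_{\n\in B_{j,h}:\ R^j_\n>0}
R^l_\n\exp\{\Psi_{h,\n}(s_l)-\Psi_{h,\n}(s_j)\}.
$$
The factor $\br(s_l)^\n$ cancels in $R^l_\n\exp\{\Psi_{h,\n}(s_l)\}$. As a
function of $\n$, this product therefore lies in the span of $F_1,\ldots,F_r$.
Each column applies one linear functional to these functions, and so $Y^h$ has
rank at most $r$.

Let $S_{j,h}=\sum_l|Y^h_{lj}|$. By \eqref{eq-taylor} and the inequality
$\sum_{k\in\mathbb Z}e^{|k|-k^2}<4$,
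\begin{equation}\label{eq-cols}
\sum_{j,h}S_{j,h}\leq\sum_{l,j}e^{|l-j|-(l-j)^2}\|R^l\|_1\leq8m.
\end{equation}
Let $o_{j,h}$ be the contribution of $B_{j,h}$ to the overlap of $P^{\circ,j}$
with $R^j$. It is at most $Y^h_{jj}$, and by Lemma \ref{lem-spread}(c) it is
also at most $CA/K$. Hence
$$
o_{j,h}\leq\left(\frac{CA}K\right)^{1/2}
\left(\frac{Y^h_{jj}}{S_{j,h}}\right)^{1/2}S_{j,h}^{1/2}.
$$
By Lemma \ref{lem-spread}(b), $o_{j,h}=0$ unless $|h|\leq\Gamma m+CAK+2$. This
leaves at most $Cm$ values of $h$. Apply the Cauchy--Schwarz inequality, Lemma
\ref{lem-rank} for each of these values, and \eqref{eq-cols}. The result is
$$
\frac1m\sum_{j,h}o_{j,h}
\leq\frac1m\left(\frac{CA}K\cdot Cmr\cdot8m\right)^{1/2}
\leq C\left(\frac{Ar}K\right)^{1/2}.
$$
By Lemma \ref{lem-spread}(a), there is thus a $j$ for which the overlap of
$P^{\br(s_j)}$ with $R^j$ is at most
$C/A+C(Ar/K)^{1/2}\leq C(r/K)^{1/3}$. Both assertions of (i) follow. \qed

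\subsubsection{The proof of part (ii)}
One of the functions $F_k$ will be $\binom{|\n|}{\n}$. For the loads at which
Theorem \ref{thm-1}(i) gives $\|P-\Peg\|_1\leq\eta$, we take $R=\Peg$. The
remaining loads satisfy
\begin{equation}\label{eq-heavy}
\delta\leq1-\rho\leq C\eps^2/\eta^2.
\end{equation}

Let $D$ be a positive integer, and let $\kappa>0$ satisfy
$12H\kappa\sqrt{D+1}\leq1$. Both will depend only on $\eta$, $I$ and $H$. Put
$$
k_*=\lceil K/\kappa^2\rceil,\qquad N_k=\lceil(\kappa k/\eps)^2\rceil,\qquad
W_k=\{N\in\mathbb Z:N_k\leq N<N_{k+1}\},
$$
and $W=W_1\cup\ldots\cup W_{k_*}$. Some of the windows $W_k$ may be empty. For
$N\in W_k$,
\begin{equation}\label{eq-width}
N-N_k\leq(\kappa/\eps)^2(2k+1)\leq3(\kappa/\eps)\sqrt{N_k}.
\end{equation}

Set $R_\zero=1-\rho$, which uses one more term, and set $R_\n=0$ if
$\n\neq\zero$ and $|\n|\notin W$. The mass discarded is small. By Markov's
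inequality conditionally on $\Q$, followed by \eqref{eq-dens} and
\eqref{eq-heavy},
$$
\PP\{0<|\Q|<N_1\}\leq2\,\PP\{0<V\leq2\kappa^2/\eps^2\}\leq C\kappa^2/\eta^2.
$$
By Lemma \ref{lem-chi},
$\PP\{|\Q|\geq N_{k_*+1}\}\leq CK^2/(\kappa k_*)^2\leq C\kappa^2$.

For $N=|\n|\in W_k$, $k\leq k_*$, define
$$
q(\n)=\E[\Pi_Df_{N_k}\mid\Z_N=\n],\qquad
R_\n=\widetilde P_\n\,q(\n)^2\,\xi(\n)^{N-N_k}\geq0.
$$

We first count the terms. The function $\Pi_Df_{N_k}$ is a linear combination
of indicators of events that prescribe at most $D$ of the labels
$X_1,\ldots,X_{N_k}$. If such an event prescribes $\alpha_i$ labels of class
$i$ for each $i$, its conditional probability given $\Z_N=\n$ is
$$
\psi_\alpha(\n)=\frac{\prod_i(n_i)_{\alpha_i}}{(|\n|)_{|\alpha|}},
\qquad(x)_d=x(x-1)\cdots(x-d+1).
$$
Thus on the $k$th window $q$ is a linear combination of the $\psi_\alpha$ with
$|\alpha|\leq\min\{D,N_k\}$, with coefficients independent of $\n$. Moreover,
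$$
\widetilde P_\n\,\xi(\n)^{|\n|-N_k}=(1-\rho)\,\bar g^{N_k}\,\Phi_k(\n)\,\br^\n,
\qquad
\Phi_k(\n)=\binom{|\n|}{\n}\frac1{\mathbf g^{\n}}
\left(\frac{G(\n)}{|\n|}\right)^{|\n|-N_k}.
$$
So $R$ has the form of Definition \ref{def}. Its remaining functions are the
products $\Phi_k\psi_\alpha\psi_{\alpha'}$, restricted to $|\n|\in W_k$. They
depend on neither the loads nor the service rates. The total number of terms is
at most $2+k_*(D+1)^{2I}$.

We now estimate the error on the windows. For $N\in W_k$, put $q_N=q(\Z_N)$ and
$v_N=q_N\,\xi(\Z_N)^{(N-N_k)/2}$. Conditional expectation and $\Pi_D$ are
contractions, so
$$
\|f_N-q_N\|\leq\|f_N-\Pi_Df_N\|+\|f_N-f_{N_k}\|.
$$
Write $f_N-f_{N_k}$ as a sum of increments and apply the Cauchy--Schwarz
inequality. Since $\pi_N$ decreases in $N$, \eqref{eq-width} gives
$$
\sum_{N\in W_k}\pi_N\|f_N-f_{N_k}\|^2
\leq\frac{9\kappa^2}{\eps^2}\sum_{j\in W_k}\pi_j\,j\,\|f_j-f_{j-1}\|^2.
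$$
By \eqref{eq-words} and \eqref{eq-deg}, it follows that
\begin{equation}\label{eq-fq}
\sum_{N\in W}\pi_N\|f_N-q_N\|^2\leq C\left(\frac1{D+1}+\kappa^2\right),
\qquad\sum_{N\in W}\pi_N\|q_N\|^2\leq C.
\end{equation}

The function $q_N$ is the average of $\Pi_Df_{N_k}$ over all permutations of
$X_1,\ldots,X_N$, so it has degree at most $D$. Since $\xi\geq1/H$, we have
$|(N-N_k)\ln\xi(\Z_N)|\leq|S|$, where
$$
S=H(N-N_k)(\xi(\Z_N)-1)=\sum_{j\leq N}y(X_j),\qquad
y(i)=\frac{H(N-N_k)}N\left(\frac{g_i}{\bar g}-1\right).
$$
Here $\E y(X_1)=0$, and $|y|\leq3H\kappa/\sqrt N$ by \eqref{eq-width}. Lemma
\ref{lem-mult} gives $\|v_N-q_N\|\leq12H\kappa\sqrt{D+1}\,\|q_N\|$. With
\eqref{eq-fq} we obtain
$$
\tau^2:=\sum_{N\in W}\pi_N\|f_N-v_N\|^2
\leq C\left(\frac1{D+1}+\kappa^2(D+1)\right).
$$
The $\ell^1$ error on the windows equals $\sum_{N\in W}\pi_N\E|f_N^2-v_N^2|$,
which is at most $\tau(2+\tau)$. Hence
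$$
\|P-R\|_1\leq\tau(2+\tau)+C\kappa^2/\eta^2.
$$
This is at most $\eta$ if we choose first $D$ large and then $\kappa$ small.
The number of terms is then at most $C_\eta(1+K)$. \qed

\subsubsection{The proof of Corollary \ref{cor}}
If $\eps=0$, then $P=\Peg$ and one term suffices. If $\eps>0$, the upper bound
is Theorem \ref{thm-2}(ii). By Theorem \ref{thm-2}(i), $e_r\leq\eta$ implies
$r\geq c(1-\eta)^3K$. Together with $r\geq1$, this gives the lower bound. \qed

\section{The role of the asymptotic direction}\label{Direction}

By Lemma \ref{lem-chi}, in heavy traffic the vector $\Q$ lies at mean distance
$O(\delta^{-1/2})$ from the ray with direction $(\rho_i/g_i)_{i\leq I}$. For
equal weights the score $T_s$ vanishes on this ray. For unequal weights it is
spread over a range of order $\eps/\delta$. The parameter $K$ is the ratio of
these two scales.

Apart from the workload properties and the bound $\E|\Q|\leq C/\delta$, the
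proof of Theorem \ref{thm-2}(i) used the service policy only through
\eqref{eq-TV}. It therefore also covers two classes with preemptive priority
for class 2, a limiting case that \eqref{eq-H} excludes. For this policy
\eqref{eq-V}--\eqref{eq-dens} still hold, and
$\E|\Q|\leq H\,\E V\leq C/\delta$. On the segment \eqref{eq-seg}, $Q_2$ is the
length of an $M/M/1$ queue with load at most $1/2$, so $\E Q_2\leq1$. With
$\beta=\mu_1/\rho_1$ we have $|T_s-\beta w|\leq Cn_2$. Thus \eqref{eq-TV} holds
with $\eps$ replaced by $1$, and Theorem \ref{thm-2}(i) holds with
$K=\delta^{-1/2}$.

\section{Concluding remarks and an open problem}\label{Conclusion}

Under \eqref{eq-H}, the single parameter $K=\eps/\sqrt\delta$ governs
approximation by product geometric forms in heavy traffic. If $K\to0$, the
Egalitarian formula is asymptotically exact and its error has the best order
possible for one term. If $K\to\infty$, the number of terms needed for a
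prescribed error in $(0,1)$ is of order $K$. We have not tried to optimize the
exponent $1/3$ or the dependence of the constants on $\eta$, $I$ and $H$.

Our lower bounds require the state and the loads to be coupled only through
$\br^\n$. They do not apply to $\widetilde P$, for example, whose factor
$\bar g^{|\n|}$ depends jointly on the state, the loads and the weights. The
concluding section of \cite{Abramov} mentions the wider class of products
$F(\n,\mathbf g)G(\n,\lambda,\mu)$. For this class the approximation problem is
nontrivial only when the weights vary as well. We leave open the order of the
number of such products needed for a prescribed $\ell^1$ error, uniformly over
the weights in \eqref{eq-H} and the loads with $\rho\leq1-\delta$.

\begin{thebibliography}{99}

\bibitem{Abramov} V. M. Abramov, Characterization and asymptotic analysis of
the stationary probabilities in Discriminatory Processor Sharing Systems,
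arXiv:1308.3756 (2013).

\bibitem{AWZ} I. J. B. F. Adan, J. Wessels and W. H. M. Zijm, A compensation
approach for two-dimensional Markov processes, \emph{Adv. Appl. Probab.}
\textbf{25} (1993), 783--817.

\bibitem{BM} T. Bonald and L. Massouli\'e, Impact of fairness on Internet
performance, \emph{Proc. ACM SIGMETRICS} (2001), 82--91.

\bibitem{BP1} T. Bonald and A. Prouti\`ere, Insensitivity in processor-sharing
networks, \emph{Performance Evaluation} \textbf{49} (2002), 193--209.

\bibitem{BP2} T. Bonald and A. Prouti\`ere, On stochastic bounds for monotonic
processor sharing networks, \emph{Queueing Systems} \textbf{47} (2004),
81--106.

\bibitem{CBG} Y. Chen, R. J. Boucherie and J. Goseling, Invariant measures and
error bounds for random walks in the quarter-plane based on sums of geometric
terms, \emph{Queueing Systems} \textbf{84} (2016), 21--48.

\bibitem{vanDijk} N. M. van Dijk, Error bounds for arbitrary approximations of
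``nearly reversible'' Markov chains and a communications example,
\emph{Kybernetika} \textbf{33} (1997), 171--184.

\bibitem{ES} B. Efron and C. Stein, The jackknife estimate of variance,
\emph{Ann. Statist.} \textbf{9} (1981), 586--596.

\bibitem{FH} K. Fan and A. J. Hoffman, Lower bounds for the rank and location
of the eigenvalues of a matrix, \emph{Nat. Bur. Standards Appl. Math. Ser.}
\textbf{39} (1954), 117--130.

\bibitem{FMI} G. Fayolle, I. Mitrani and R. Iasnogorodski, Sharing a processor
among many job classes, \emph{J. ACM} \textbf{27} (1980), 519--532.

\bibitem{Hoeffding} W. Hoeffding, A class of statistics with asymptotically
normal distribution, \emph{Ann. Math. Statist.} \textbf{19} (1948), 293--325.

\bibitem{KR} V. V. Kalashnikov and S. T. Rachev, \emph{Mathematical Methods for
Construction of Queueing Models}, Wadsworth \& Brooks/Cole, 1990.

\bibitem{KL} C. Kipnis and C. Landim, \emph{Scaling Limits of Interacting
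Particle Systems}, Springer, 1999.

\bibitem{Kleinrock} L. Kleinrock, Time-shared systems: a theoretical treatment,
\emph{J. ACM} \textbf{14} (1967), 242--261.

\bibitem{Massoulie} L. Massouli\'e, Structural properties of proportional
fairness: stability and insensitivity, \emph{Ann. Appl. Probab.} \textbf{17}
(2007), 809--839.

\bibitem{RS} K. M. Rege and B. Sengupta, Queue-length distribution for the
discriminatory processor-sharing queue, \emph{Oper. Res.} \textbf{44} (1996),
653--657.

\bibitem{VAN} I. M. Verloop, U. Ayesta and R. N\'u\~nez-Queija, Heavy-traffic
analysis of a multiple-phase network with discriminatory processor sharing,
\emph{Oper. Res.} \textbf{59} (2011), 648--660.

\bibitem{Walton} N. S. Walton, Insensitive, maximum stable allocations converge
to proportional fairness, \emph{Queueing Systems} \textbf{68} (2011), 51--60.

\bibitem{WMSY} W. Wang, S. T. Maguluri, R. Srikant and L. Ying, Heavy-traffic
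insensitive bounds for weighted proportionally fair bandwidth sharing policies,
arXiv:1808.02120 (2018).

\end{thebibliography}

\end{document}
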